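# NP-Hardness of Approximating Hyperorder Width for Queries with Negations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a negative join query and a variable order of bounded $\beta$-hyperorder width, the algorithm of Capelli, Carmeli, Irwin and Salvati provides direct access to the answers after polynomial preprocessing. Their work leaves open whether such an order can be computed or approximated. We show that neither is possible in polynomial time unless $\mathsf P=\mathsf{NP}$. Deciding whether the width is at most $k$ is $\mathsf{NP}$-hard for every fixed $k\geqslant2$, in both the integral and the fractional version. Our main result is that, for every constant $c$, it is $\mathsf{NP}$-hard to distinguish integral width at most $3$ from fractional width greater than $c$, even on hypergraphs of $\beta$-hypertree width at most $2$. Unless $\mathsf{NP}$ has quasi-polynomial algorithms, the gap extends to $3$ versus $(\log n)^{1-\varepsilon}$ on $n$ vertices. This contrasts with positive queries, where an order of width $O(k^3)$ can be found in polynomial time whenever the optimum is a fixed $k$. Finally, we prove that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm compiles CNF formulas of $\beta$-hyperorder width at most $3$ into ordered decision circuits, although circuits of polynomial size exist.

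## 1. Introduction

We call *ordering task* the problem of choosing the order in which an evaluation algorithm processes the variables of a join query. The cost of this choice is known precisely for *direct access*, where one preprocesses a database $\mathbf D$ so as to return the $i$-th answer in lexicographical order in polylogarithmic time. Bringmann, Carmeli and Mengel [BCM22] determined it for positive queries, and Capelli, Carmeli, Irwin and Salvati [CCIS26] for self-join free queries with negated atoms. When all atoms are negated, the preprocessing exponent is the *$\beta$-fractional hyperorder width* of the reversed order, and this is optimal under the Zero-Clique Conjecture. When the integral version of the width is bounded, the algorithm of [CCIS26] is polynomial in the query as well, and so applies to #SAT. Frisk and Koutris [FK26] have since obtained constant-delay enumeration with the same exponent. These algorithms all start from an order.

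For the widths previously used in query evaluation, the ordering task is tractable up to a bounded loss. It is $\mathsf{NP}$-hard to decide whether the generalised or fractional hypertree width is at most $2$ [FGP18]. However, if the optimum is a fixed $k$, one can reach width $3k+1$ in polynomial time in the generalised case [GLS02, AGG07], and width $O(k^3)$ in the fractional case [Mar10]. For negative queries, optimal nest-set elimination orders can be found in fixed-parameter time [Lan23].

The complexity of computing and approximating $\beta$-hyperorder width is left open in [CCIS26, Section 7.1], including the possibility of a polynomial algorithm for each fixed width. It is observed there that, on graphs, this width is within a constant factor of treewidth. Bonnet's recent theorem on treewidth [Bon26] therefore excludes constant approximation ratios unless $\mathsf P=\mathsf{NP}$. That argument needs unbounded widths, since treewidth is computable in linear time when it is bounded [Bod96]. It says nothing about the case in which the query algorithms are polynomial. For the related mim-width, hardness at fixed width is known [BBD25, DLN25], and the existence of an approximation within some function of the optimum is asked in [BBD25].

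In this paper, we show that the ordering task for negative queries has no such approximation. Write $\beta\text{-}\mathsf{how}$ and $\beta\text{-}\mathsf{fhow}\leqslant\beta\text{-}\mathsf{how}$ for the integral and fractional widths. We prove the following.

1. For either width and every fixed $k\geqslant1$, recognising width at most $k$ is polynomial if $k<2$ and $\mathsf{NP}$-hard if $k\geqslant2$.
2. For every constant $c$, it is $\mathsf{NP}$-hard to distinguish $\beta\text{-}\mathsf{how}\leqslant3$ from $\beta\text{-}\mathsf{fhow}>c$. Hence, unless $\mathsf P=\mathsf{NP}$, a polynomial-time planner that is promised an order with preprocessing exponent $3$ cannot guarantee any constant exponent. If $\mathsf{NP}$ has no quasi-polynomial algorithms, then $c$ can be replaced by $(\log n)^{1-\varepsilon}$.
3. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm compiles CNF formulas of width at most $3$ into the ordered circuits of [CCIS26], even if it may choose the order.

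As a byproduct, we answer Open Question 7.3 of [CCIS26]: bounded $\beta$-fractional hypertree width does not imply bounded $\beta\text{-}\mathsf{fhow}$. The separation given in [FK26] is $3/2$ versus $2$. We give one of $2$ versus $n/2$.

The main reduction starts from a constraint satisfaction problem that either has a solution or cannot be satisfied even with a short list of values per variable. Each constraint becomes a path, and a fresh copy of the whole problem is attached to the end of that path. If there is no solution, an order of small width must eliminate a whole path in each of many nested copies, and their costs add up. If there is a solution, it cuts every path, so that the costs never accumulate.

**Organisation of the paper.** Section 2 recalls the width measures and introduces the tools used to bound them. Section 3 treats width $2$. Section 4 contains the main reduction. Section 5 states the consequences for join queries, and Section 6 those for ordered circuits and SAT.

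## 2. Preliminaries

**General notations.** We write $[n]$ for $\{1,\dots,n\}$. Sets are *nested* if they are linearly ordered by inclusion. We denote by $\mathsf{QP}$ the class of problems solvable in time $2^{(\log n)^{O(1)}}$.

**Hypergraphs.** A *subhypergraph* of $H=(V,E)$ is obtained by deleting edges. For a set $S$ and a family $K$ of edges, $\rho(S,K)$ is the least number of edges of $K$ that cover $S$, and $\rho^*(S,K)$ is its fractional relaxation. The hypergraph of a query or CNF formula has one edge for the variables of each atom or clause. A hypergraph is *$\beta$-acyclic* if one can delete all its vertices one by one so that the edges containing the deleted vertex are always nested. This property is preserved by deleting edges or vertices, and it can be tested greedily.

**Hyperorder width.** Let $\prec$ be an order on $V$, and eliminate the vertices in increasing order. The *bag* of $x$ is the union of the current edges containing $x$. Eliminating $x$ adds its bag as an edge and then deletes $x$ from all edges. Let $\mathsf{how}(H,\prec)$ be the maximum of $\rho(S,E)$ over all bags $S$. Following [CCIS26], we set

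$$\beta\text{-}\mathsf{how}(H,\prec)=\max_{H'\subseteq H}\mathsf{how}(H',\prec),\qquad \beta\text{-}\mathsf{how}(H)=\min_\prec\beta\text{-}\mathsf{how}(H,\prec).$$

Exchanging the minimum and the maximum gives the (generalised) $\beta$-hypertree width $\beta\text{-}\mathsf{htw}(H)$ [GP04]. Using $\rho^*$ gives $\beta\text{-}\mathsf{fhow}$ and $\beta\text{-}\mathsf{fhtw}$.

**Connected families.** Fix $\prec$ and a vertex $x$. Two edges are *adjacent* if they share a vertex $y\preceq x$. A family $K\subseteq E$ is *$x$-connected* if it is connected for this relation and one of its edges contains $x$. Every edge of such a family is *reached*, meaning that it contains a vertex $y\preceq x$. The *trace* of an edge is its set of vertices $y\succeq x$. The *border* $\partial K$ is the union of the traces of the edges of $K$.

**Lemma 2.1.** *The width $\beta\text{-}\mathsf{how}(H,\prec)$ is the maximum of $\rho(\partial K,K)$ over all vertices $x$ and all $x$-connected families $K$. The same holds for $\beta\text{-}\mathsf{fhow}$ and $\rho^*$.*

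*Proof.* By [CCIS26, Lemma 5.6], the bag of $x$ in $(V,E')$ is the border of the largest $x$-connected family $K\subseteq E'$, or is empty if there is none. Since $\rho(\partial K,E')\leqslant\rho(\partial K,K)$, we get the upper bound. Taking $E'=K$ gives the lower bound. The fractional case is identical. ∎

We will often use that a single edge covers a family of nested traces.

**Witnesses.** A *witness of size $c$* for $\prec$ is a triple $(x,K,I)$ such that $K$ is $x$-connected, $I\subseteq\partial K$ has size $c$, and no edge of $K$ contains two vertices of $I$.

**Lemma 2.2.** *If $\prec$ has a witness of size $c$, then $\beta\text{-}\mathsf{fhow}(H,\prec)\geqslant c$. For fixed $c$, one can test in polynomial time whether a given order has a witness of size $c$.*

*Proof.* Summing the covering inequalities over $I$ gives $\rho^*(\partial K,K)\geqslant c$. For the test, try every $x$ and $I$. Delete the edges containing two vertices of $I$, and check whether the border of the largest remaining $x$-connected family contains $I$. ∎

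The next lemma lets us force some vertices to be eliminated before others.

**Lemma 2.3.** *Let $A_1,\dots,A_s,C$ be pairwise disjoint sets such that every $A_j\cup C$ is an edge. If $\prec$ has no witness of size $c$ and $x\in C$, then fewer than $c$ of the sets $A_j$ contain a vertex $y\succ x$.*

*Proof.* Otherwise, choose such a vertex in $c$ of the sets. The corresponding edges all contain $x$, so we obtain a witness. ∎

## 3. A small gap at the first possible width

We begin with a direct reduction, which also introduces the gadgets used later.

**Theorem 3.1.** *It is $\mathsf{NP}$-hard to distinguish $\beta\text{-}\mathsf{how}(H)\leqslant2$ from $\beta\text{-}\mathsf{fhow}(H)\geqslant3$.*

Let $\psi$ be a CNF formula with $m$ non-tautological clauses of three literals each. We index literal occurrences by $(i,a)\in[m]\times[3]$. A *conflict* is a pair of occurrences of complementary literals. We may assume that there is at least one.

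For each conflict $\{(i,a),(i',a')\}$, create a *gadget* with fresh vertices $p,w,w',q$ and a fresh set $Z$ of three vertices. Its edges are

$$\{p,w\},\quad \{w\}\cup Z,\quad Z\cup\{w'\},\quad\{w',q\},\quad\text{and}\quad\{z,p,q\}\ \text{ for } z\in Z .$$

Put $w$ in a set $W_{i,a}$ and $w'$ in a set $W_{i',a'}$. Let $W_i=\bigcup_aW_{i,a}$, and let $X$ be the union of the sets $Z\cup\{p,q\}$ over all gadgets. For every $(i,a)$, add the *choice edge*

$$W_{i,a}\cup W_{i+1}\cup\dots\cup W_m\cup X,$$

which has *index* $i$ and *head* $W_{i,a}$. This defines $H$. Theorem 3.1 follows from Lemma 2.2 and the next two lemmas.

**Lemma 3.2.** *If some order has no witness of size $3$, then $\psi$ is satisfiable.*

*Proof.* Let $x_0=\min X$. By Lemma 2.3, we can select in each clause an occurrence $(i,a)$ such that all of $W_{i,a}$ precedes $x_0$. Suppose that both occurrences of a conflict are selected, and let $x=\min(Z\cup\{p,q\})$ in its gadget. If $x\in\{p,q\}$, then the three edges $\{z,p,q\}$ contradict Lemma 2.3. If $x\in Z$, then the other four edges are $x$-connected, and they form a witness with $I=\{p,x,q\}$. Hence the selected literals are consistent. ∎

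**Lemma 3.3.** *If $\psi$ is satisfiable, then $\beta\text{-}\mathsf{how}(H)\leqslant2$.*

*Proof.* Select a true occurrence in each clause. Each conflict has an occurrence that is not selected. By symmetry, we name the vertices of its gadget so that $w$ corresponds to such an occurrence, and we call $w$ *kept*.

The order has two phases. The first eliminates the vertices of $W_1,\dots,W_m$ that are not kept, in this order. The second treats the gadgets by non-increasing clause index of their kept vertex, eliminating $Z,w,p,q$ in each. Let $K$ be $x$-connected.

Suppose first that $K$ has no choice edge, so that it lies in one gadget. If $x=w'$, it has at most two edges. If $x\in Z$, then $\{p,w\}$ is not reached. The traces of $\{w\}\cup Z$ and $Z\cup\{w'\}$ are then nested, and so are the remaining traces. If $x=w$, the non-empty traces belong to the chains $\{w\}\subseteq\{p,w\}$ and $\{q\}\subseteq\{p,q\}$. Afterwards, at most two vertices of the gadget remain. Two edges suffice in every case.

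Otherwise, let $i$ be the least index of a choice edge of $K$.

Suppose that $x\in W_{i_0}$ is eliminated in the first phase. Then $i\leqslant i_0$. Each reached gadget edge has exactly one vertex $y\preceq x$, and its trace lies in $X\cup\{x\}$. If $i<i_0$, then the selected head of index $i$ is already eliminated, so at most two choice edges of index $i$ cover $\partial K$. If $i=i_0$, then distinct choice edges cannot be connected, so $K$ has only one. Together with an edge containing $x$, it covers $\partial K$.

Finally, suppose that $x$ is eliminated in the second phase, in a gadget with kept vertex $w\in W_{i_0}$. The traces of reached gadget edges lie in $X\cup\{w\}$. As above, at most two choice edges of index $i$ cover $X$ and the traces of all choice edges of $K$. We are done unless $w\in\partial K$ and $w$ belongs to no choice edge of $K$. In that case, either $i>i_0$ and all heads of index $i$ are eliminated, or $i=i_0$ and the edge whose head contains $w$ is absent from $K$. Either way, at most one choice edge of index $i$ in $K$ has a head that is not eliminated. One choice edge now suffices, and a second edge covers $w$. ∎

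## 4. From constraint satisfaction to an unbounded gap

This section is devoted to our main theorem.

**Theorem 4.1.** *Given a 3-CNF formula $\psi$ of size $N$ and an integer $d\geqslant4$, one can construct in time $N^{O(d\log d)}$ a hypergraph $H$ with $\beta\text{-}\mathsf{htw}(H)\leqslant2$ such that:*

- *if $\psi$ is satisfiable, then $\beta\text{-}\mathsf{how}(H)\leqslant3$;*
- *otherwise, every order on $H$ has a witness of size $d$.*

### 4.1. List solutions

A *binary CSP* $\Gamma$ has variables $[n]$, an alphabet $\Sigma$, and constraints $(i_j,i'_j,R_j)$ for $j\in[m]$, where $i_j\ne i'_j$ and $\emptyset\neq R_j\subseteq\Sigma^2$. A *solution* is a map $\varphi\colon[n]\to\Sigma$ with $(\varphi(i_j),\varphi(i'_j))\in R_j$ for all $j$. A *$c$-list solution* consists of sets $\Lambda_i\subseteq\Sigma$ of size at most $c$ such that $R_j$ meets $\Lambda_{i_j}\times\Lambda_{i'_j}$ for all $j$.

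We use the PCP theorem with parallel repetition, in the following standard form.

**Theorem 4.2** ([AS98, ALM+98, Raz98]). *There is $\gamma>0$ such that, given a 3-CNF formula $\psi$ of size $N$ and an integer $\ell\geqslant1$, one can construct a binary CSP $\Gamma$ in time $N^{O(\ell)}$ with the following properties. If $\psi$ is satisfiable, then $\Gamma$ has a solution. Otherwise, no assignment satisfies more than a fraction $2^{-\gamma\ell}$ of its constraints.*

Choosing values independently at random from a $d$-list solution satisfies each constraint with probability at least $d^{-2}$. For a suitable $\ell=O(\log d)$, there is therefore no $d$-list solution in the second case. For constant $d$, Barto and Kozik [BK22] give a combinatorial proof that this list gap is hard.

From now on, we fix $\Gamma$ and $d$. Repeating pairs if necessary, we list each $R_j$ as $(a_{j,1},b_{j,1}),\dots,(a_{j,r},b_{j,r})$, with the same $r$ for all $j$.

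### 4.2. The construction

Consider the tree of words over $[m]$ of length at most $d$. A word of length less than $d$ is a *copy*, and a non-empty word is a *test*. Thus most words are both. The test $g=\sigma j$ will check constraint $j$ in the copy $\sigma$ of $\Gamma$.

**Vertices.** Each copy $\sigma$ has one vertex $u_\sigma$, its *marker*. Each test $g=\sigma j$ has:

- sets $Z_{g,0},\dots,Z_{g,r}$ of $d$ vertices each, its *switches*;
- sets $S_{g,t}=\{w_{g,t},w'_{g,t}\}$ for $t\in[r]$, its *stages*.

All these vertices are distinct. The stage $S_{g,t}$ represents the $t$-th pair of $R_j$. Accordingly, we put $w_{g,t}$ in a set $W_{\sigma,i_j,a_{j,t}}$ and $w'_{g,t}$ in a set $W_{\sigma,i'_j,b_{j,t}}$. We also define

$$W_{\sigma,i}=\bigcup_{a\in\Sigma}W_{\sigma,i,a},\qquad Y_\sigma=\{u_\sigma\}\cup\bigcup_{j\in[m]}Z_{\sigma j,0},\qquad M_{\sigma j}=\{u_\sigma\}\cup\bigcup_{j'>j}Z_{\sigma j',0}.$$

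**Layout.** The sets $W_{\sigma,i}$, $Z_{g,t}$ and $\{u_\sigma\}$ partition the vertices and are called *blocks*. The two vertices of a stage lie in different blocks. We arrange the blocks in sequences

$$L(\sigma)=W_{\sigma,1},\dots,W_{\sigma,n},\ G(\sigma1),\dots,G(\sigma m),\ \{u_\sigma\},$$

$$G(g)=Z_{g,0},\dots,Z_{g,r},\ L(g),$$

where $L(g)$ is empty if $g$ has length $d$. The *layout* is the sequence $L$ of the root, and blocks are always compared in this sequence. For a block $B$, let $B^>$ be the union of all later blocks.

**Edges.** There are two kinds of *long edges*:

- the *choice edges* $W_{\sigma,i,a}\cup W_{\sigma,i}^>$, for $W_{\sigma,i,a}\neq\emptyset$;
- the *deadline edges* $\{z\}\cup Z_{g,t}^>$, for $z\in Z_{g,t}$.

Each has the form $A\cup B^>$ with $\emptyset\neq A\subseteq B$. We call $A$ its *head* and $B$ its *block*. There are also two kinds of *short edges*:

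- the *path edges* of a test $g$, which are $Z_{g,t-1}\cup S_{g,t}\cup M_g$ and $S_{g,t}\cup Z_{g,t}\cup M_g$ for $t\in[r]$;
- the *link edge* $Z_{g,r}\cup Y_g$ of a test $g$ that is also a copy.

This defines the hypergraph $H=H(\Gamma,d)$. The short edges of $g$ form the path

$$Z_{g,0}\;-\;S_{g,1}\;-\;Z_{g,1}\;-\;\cdots\;-\;S_{g,r}\;-\;Z_{g,r}\;-\;Y_g ,$$

whose last set contains the first switch of every child of $g$. Observe that every short edge contains exactly one marker. Moreover, the only short edges meeting a stage are the two path edges containing it.

### 4.3. From orders to list solutions

**Lemma 4.3.** *If $\Gamma$ has no $d$-list solution, then every order on $H$ has a witness of size $d$.*

*Proof.* Suppose that $\prec$ has no such witness. For a copy $\sigma$, let $x_\sigma=\min_\prec W_{\sigma,n}^>$ and

$$\Lambda_{\sigma,i}=\{a\in\Sigma\mid W_{\sigma,i,a}\text{ contains a vertex }y\succ x_\sigma\}.$$

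Lemma 2.3, applied to the choice edges, gives $|\Lambda_{\sigma,i}|<d$. These lists therefore violate some constraint $j$. This means that every stage of the test $\sigma j$ contains a vertex preceding $x_\sigma$.

Starting at the root and moving repeatedly to such a test, we obtain a branch $\sigma_0,\dots,\sigma_d$. Let $I=\{u_{\sigma_0},\dots,u_{\sigma_{d-1}}\}$ and $x=\min_\prec I$. In the layout, all markers of $I$ come after all blocks $W_{\sigma_\ell,i}$ and $Z_{\sigma_\ell,t}$ of the branch. Hence $x_{\sigma_\ell}\preceq x$ for all $\ell<d$, so every stage of $\sigma_1,\dots,\sigma_d$ contains a vertex preceding $x$. So does every switch of these tests, by Lemma 2.3 applied to its $d$ deadline edges.

Let $K$ consist of the short edges of $\sigma_1,\dots,\sigma_d$. They form a sequence in which consecutive edges share a stage or a switch, and they cover $I$. Thus $K$ is $x$-connected and $I\subseteq\partial K$. Each of its edges contains only one marker, so $(x,K,I)$ is a witness of size $d$. This is a contradiction. ∎

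### 4.4. From solutions to orders

**Lemma 4.4.** *If $\Gamma$ has a solution, then $\beta\text{-}\mathsf{how}(H)\leqslant3$.*

Fix a solution $\varphi$. For each test $g=\sigma j$, choose $t(g)\in[r]$ such that the $t(g)$-th pair of $R_j$ is $(\varphi(i_j),\varphi(i'_j))$. We call $T_g=S_{g,t(g)}$ the *true stage* of $g$, and the other stages *false*. The vertices of true stages are *delayed*. All delayed vertices of $W_{\sigma,i}$ lie in the head $W_{\sigma,i,\varphi(i)}$.

Define $\prec$ by listing the vertices in layout order, arbitrarily within blocks, and then moving each $T_g$ to just after the last block of $G(g)$. Distinct tests have distinct last blocks, so there is no ambiguity.

Fix a vertex $x$ and an $x$-connected family $K$. If $x$ is not delayed, let $B_x$ be its block. If $x\in T_g$, let $B_x$ be the last block of $G(g)$. A test $g$ is *past*, *open* or *future* according to whether $G(g)$ precedes, contains or follows $B_x$. The open tests lie on one branch. The definition of $\prec$ gives the following facts.

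- **(F1)** All vertices in blocks after $B_x$ follow $x$. Hence the block of a long edge of $K$ is not after $B_x$.
- **(F2)** A vertex $y\succeq x$ in a block before $B_x$ is delayed. If $x$ is delayed, this also holds for $y\in B_x$.
- **(F3)** If $g$ is past, then its stages and all vertices of $G(g)$ precede $x$.
- **(F4)** If $g$ is open, then its false stages precede $x$ and $M_g$ follows $x$. Moreover, $T_g$ follows $x$ unless $x\in T_g$.
- **(F5)** If $g$ is future, then $T_g$, $M_g$ and all vertices of $G(g)$ follow $x$.

We first show that a true stage cuts the path on which it lies. The *region* of a test $g$ consists of the blocks $Z_{g,t(g)},\dots,Z_{g,r}$ and those of $L(g)$. An edge is *below $g$* if it is a long edge whose block is in the region, or a short edge that meets the region.

Since $t(g)\geqslant1$, the region does not contain $Z_{g,0}$. The short edges below $g$ are therefore exactly:

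- the path edges of $g$ whose switch has index at least $t(g)$;
- the link edge of $g$ and the short edges of the proper descendants of $g$, all of which are contained in the region.

**Lemma 4.5** (Separation Lemma). *Let $g$ be open, with $x\notin T_g$. Suppose that $K$ has an edge below $g$, and no long edge whose block precedes the region of $g$. Then every edge of $K$ is below $g$.*

*Proof.* Let $f,f'\in K$ share a vertex $y\preceq x$, with $f$ below $g$. The vertices of $f$ outside the region lie in blocks after $G(g)$, in $T_g$, or in a stage $S_{g,t}$ with $t>t(g)$. The first two kinds follow $x$, by (F1) and (F4). Hence $y$ lies in the region or in such a stage.

If $f'$ is short, then it meets the region, either in $y$ or in one of $Z_{g,t-1}$ and $Z_{g,t}$. If $f'$ is long, then its block is not after that of $y$ and, by assumption, not before the region. Its block thus lies in the region. In both cases $f'$ is below $g$, and we conclude by connectivity. ∎

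*Proof of Lemma 4.4.* By Lemma 2.1, it suffices to cover $\partial K$ with three edges of $K$. If $K$ has long edges, let $B$ be the earliest of their blocks.

**First case: $B$ exists, and either $B$ precedes $B_x$ or $x$ is delayed.** By (F2), every vertex of $\partial K\setminus B^>$ is delayed. Choose a long edge $e\in K$ with block $B$. If $B=W_{\sigma,i}$ and the edge with head $W_{\sigma,i,\varphi(i)}$ belongs to $K$, choose that one. Then $e$ contains $B^>$ and the traces of all long edges of $K$.

Every vertex of $\partial K\setminus e$ therefore belongs to a true stage $T_g$ that is contained in a path edge of $K$ and meets a block not after $B$. Call such a test $g$ *exposed*. It cannot be past, by (F3). It cannot be future, since the path edge would not be reached, by (F5). Exposed tests are thus open. One edge covers the true stage of each, so it remains to show that there are at most two.

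Let $g=\sigma j$ be the deepest exposed test. If $\sigma$ is the root, there is no other. Otherwise, $\sigma$ is open, and $x\notin T_\sigma$ because $g$ is open. The block $B$ lies between a block $W_{\sigma,i}$ meeting $T_g$ and the block $B_x$, so it lies in $L(\sigma)$. Hence $e$ is below $\sigma$, and Lemma 4.5 shows that all of $K$ is below $\sigma$. No path edge of a proper ancestor of $\sigma$ is below $\sigma$. Only $g$ and $\sigma$ can therefore be exposed.

In the remaining cases, either $K$ has no long edge, or $x$ is not delayed and every long edge of $K$ has block $B_x$. In particular, the vertices $y\preceq x$ of a long edge of $K$ lie in its head.

**Second case: $x$ is a vertex of $W_{\sigma,i}$ that is not delayed.** Let $e$ be the choice edge whose head contains $x$. Let $K'$ consist of $e$ and the path edges containing a vertex $y\preceq x$ of that head. The children of $\sigma$ are future. By (F5), each of these path edges has a false stage, which contains all its vertices $y\preceq x$. The second vertex of that stage lies in another block. If this block is later, the vertex follows $x$ and belongs to $e$. If it is earlier, the vertex precedes $x$ and belongs to no long edge of $K$.

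It follows that $K\subseteq K'$ and that $e$ contains all traces of $K'$. If $e\in K$, one edge suffices. If $e\notin K$, then $K$ consists of at most the two path edges containing $x$.

**Third case: $x=u_\sigma$, or $x$ lies in a switch or in the true stage of a test $g=\sigma j$.** All long edges of $K$ are now deadline edges.

No short edge of a future test belongs to $K$. Indeed, its link edge is not reached. Each of its path edges avoids $x$, and can be adjacent within $K$ only to the other path edge on the same stage.

If $\sigma$ is not the root, then an edge of $K$ containing $x$ is below $\sigma$. By Lemma 4.5, all of $K$ is then below $\sigma$. After discarding edges with empty trace by (F3), we are left with three groups:

1. path edges of $\sigma$, with traces $M_\sigma$ or $M_\sigma\cup T_\sigma$;
2. the link edge of $\sigma$ and path edges of past children of $\sigma$, with trace $\{y\in Y_\sigma\mid y\succeq x\}$;
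3. short edges and deadline edges of $g$, when $x\neq u_\sigma$.

The traces in group 1 are nested. If $x=u_\sigma$, two edges therefore suffice. If $x\in T_g$, the non-empty traces in groups 2 and 3 are $M_g$ and $M_g\cup\{y\in T_g\mid y\succeq x\}$, so two edges suffice again.

Suppose finally that $x\in Z_{g,t}$, and let $Z=\{y\in Z_{g,t}\mid y\succeq x\}$. Call *back edges* the edges of group 2 and the path edges of $g$ whose switch has index at most $t$. Their traces are among

$$M_g,\qquad M_g\cup Z,\qquad M_g\cup Z\cup T_g,\qquad M_g\cup T_g .$$

If $t<t(g)$, the last trace does not occur, and the others are nested. If $t\geqslant t(g)$, then Lemma 4.5 applies to $g$, so $K$ has no edge of group 1. In both cases, two edges cover the traces of group 1 and of the back edges.

A path edge of $g$ whose switch has index greater than $t$ avoids $x$, and it can be adjacent within $K$ only to the other path edge on the same false stage. Thus the remaining edges of $K$ are deadline edges and at most one short edge $f$. If $t<r$, then $f=S_{g,t+1}\cup Z_{g,t+1}\cup M_g$ with $S_{g,t+1}$ false. If $t=r$, then $f$ is the link edge of $g$.

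The deadline edges have traces $Z_{g,t}^>$ or $\{x\}\cup Z_{g,t}^>$. If $t<r$, the trace of $f$ is contained in $Z_{g,t}^>$. A third edge therefore covers all the remaining traces, unless $t=r$ and $K$ contains both the link edge of $g$ and a deadline edge. In that situation, these two edges cover $Z_{g,r}\cup Z_{g,r}^>$. The rest of $\partial K$ lies in $T_g$ and is covered by one path edge. ∎

### 4.5. The $\beta$-hypertree width of the construction

Each subhypergraph of $H$ has a good order of its own, whether or not $\Gamma$ has a solution.

**Lemma 4.6.** *We have $\beta\text{-}\mathsf{htw}(H)\leqslant2$.*

*Proof.* We first show that the short edges form a $\beta$-acyclic hypergraph. Process a word $g$ as follows, starting at the root. If $g$ is a copy, process $g1,\dots,gm$ and then delete $u_g$. If $g$ is a test, then delete $Z_{g,r},S_{g,r},Z_{g,r-1},\dots,S_{g,1},Z_{g,0}$ in this order. The path of $g$ is consumed from one end, so the edges containing a stage, or a switch other than $Z_{g,0}$, are nested when it is deleted. When $Z_{g,0}$ is deleted, the edges containing it have all become $Z_{g,0}\cup M_g$, except for the link edge of the parent, which contains this set. Likewise, when $u_g$ is deleted, all edges containing it other than the link edge of $g$ have become $\{u_g\}$.

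Now let $H'\subseteq H$ have a long edge, and let $e$ be one with the earliest block $B$. Deleting $B^>$ from $H'$ leaves restricted short edges and heads in $B$. If $B$ is a switch, these heads are singletons, so the result is $\beta$-acyclic. If $B=W_{\sigma,i}$, the path edges of the children of $\sigma$ are reduced to subsets of their stages. Stages are pairwise disjoint, each meets $B$ in at most one vertex, and heads are pairwise disjoint. These edges meet no other edge, so the result is again $\beta$-acyclic.

A $\beta$-acyclic hypergraph has an order of width at most $1$ [CCIS26, Theorem 7.1]. Use such an order, followed by $B^>$. Every bag of $H'$ is then covered by $e$ and one more edge. ∎

Theorem 4.1 now follows from Section 4.1 and Lemmas 4.3, 4.4 and 4.6. Indeed, $\Gamma$ has size $N^{O(\log d)}$, and $H(\Gamma,d)$ can be built in time polynomial in $d$, $m^d$ and the size of $\Gamma$.

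## 5. Hardness results for join queries

We can now state the complexity of the ordering task. Every hypergraph without isolated vertices is the hypergraph of a self-join free negative join query, so the results apply directly to such queries.

**Theorem 5.1.** *The following hold even for hypergraphs with $\beta\text{-}\mathsf{htw}(H)\leqslant2$.*

1. *For every constant $c\geqslant3$, it is $\mathsf{NP}$-hard to distinguish $\beta\text{-}\mathsf{how}(H)\leqslant3$ from $\beta\text{-}\mathsf{fhow}(H)>c$.*
2. *Unless $\mathsf P=\mathsf{NP}$, there is no constant $c$ for which a polynomial-time algorithm, given $H$ with $\beta\text{-}\mathsf{how}(H)\leqslant3$, returns an order $\prec$ with $\beta\text{-}\mathsf{fhow}(H,\prec)\leqslant c$.*
3. *Let $0<\varepsilon<1$. Unless $\mathsf{NP}\subseteq\mathsf{QP}$, no quasi-polynomial algorithm distinguishes $\beta\text{-}\mathsf{how}(H)\leqslant3$ from $\beta\text{-}\mathsf{fhow}(H)>(\log|V|)^{1-\varepsilon}$.*

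*Proof.* The first item is Theorem 4.1 for a constant $d>c$, together with Lemma 2.2.

For the second item, run the algorithm on the same instance, stopping it at its time bound. Accept if it returns an order with no witness of size $d$. By Lemma 2.2, this takes polynomial time and accepts exactly when $\psi$ is satisfiable.

For the third item, take $d=\lceil(\log N)^{1/\varepsilon}\rceil$. The reduction then runs in quasi-polynomial time, and $\log|V|=O(d^{1+\varepsilon}\log d)$. Hence $(\log|V|)^{1-\varepsilon}=O(d^{1-\varepsilon^2}\log d)$, which is less than $d$ for large $N$. ∎

**Theorem 5.2.** *Let $k\geqslant1$ be a fixed rational. Deciding whether $\beta\text{-}\mathsf{how}(H)\leqslant k$ is polynomial if $k<2$ and $\mathsf{NP}$-hard if $k\geqslant2$. The same holds for $\beta\text{-}\mathsf{fhow}$.*

*Proof.* Hardness follows from Theorem 3.1 for $2\leqslant k<3$, and from Theorem 5.1 for $k\geqslant3$. An order of fractional width less than $2$ has no witness of size $2$. For each $x$, the traces of the edges containing $x$ are then nested, so $H$ is $\beta$-acyclic. Conversely, $\beta$-acyclic hypergraphs satisfy $\beta\text{-}\mathsf{how}(H)\leqslant1$ [CCIS26, Theorem 7.1]. ∎

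**Remark 5.3.** For queries that also have positive atoms, the signed hyperorder widths of [CCIS26] are defined by deleting only negative edges. Adding a unary positive atom on each variable changes no non-empty bag and preserves the lower bound given by a witness. Our hardness results therefore also hold for the signed widths of safe queries, the setting of [FK26].

The negative instances of Theorem 4.1 already answer Open Question 7.3 of [CCIS26]. Lemma 2.3 gives a larger separation directly.

**Proposition 5.4.** *For every $s\geqslant1$, there is a hypergraph $H$ on $2s$ vertices with $\beta\text{-}\mathsf{fhtw}(H)\leqslant\beta\text{-}\mathsf{htw}(H)\leqslant2$ and $\beta\text{-}\mathsf{fhow}(H)\geqslant s$.*

*Proof.* Take disjoint sets $A,A'$ of size $s$, with edges $\{a\}\cup A'$ for $a\in A$ and $A\cup\{a'\}$ for $a'\in A'$. A subhypergraph with edges of both kinds has two edges covering all vertices. One with edges of a single kind is $\beta$-acyclic. On the other hand, Lemma 2.3, applied to the first vertex of any order, gives a witness of size $s$. ∎

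## 6. Ordered circuits and SAT

A CNF formula is a negative join query on the Boolean domain. The data structure used for it in [CCIS26] is an *ordered $\{\times,\mathsf{dec}\}$-circuit*, also known as a $\wedge_d$-OBDD [CCR17, CR25]. It is built from constants, decision gates that test a variable, and conjunctions of subcircuits on disjoint variables. Along every path from the output, variables are tested in increasing order for some fixed order $<$.

Formulas of bounded $\beta$-hyperorder width have such circuits of polynomial size [CCIS26, Theorem 5.3]. One could hope to build them without first finding an order of small width. We show that this is impossible as well.

**Theorem 6.1.** *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm, given a CNF formula of $\beta$-hyperorder width at most $3$, returns an equivalent ordered $\{\times,\mathsf{dec}\}$-circuit, even for an order of its choice.*

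For $H=(V,E)$, let $b=|V|+|E|+9$. Replace each vertex by $2b$ Boolean variables, its *clones*, and let $\tilde e$ be the set of clones of the vertices of $e$. For every $e\in E$ and every $A\subseteq\tilde e$ with $|A|\leqslant4$, introduce a fresh *selector* variable $s_{e,A}$ and a clause $C_{e,A}$ on $\tilde e\cup\{s_{e,A}\}$. This clause is false exactly when $s_{e,A}=1$ and the true variables of $\tilde e$ are those of $A$. Let $F_H$ be the conjunction of these clauses. It has size $b^{O(1)}$.

**Lemma 6.2.** *The hypergraph of $F_H$ has $\beta$-hyperorder width at most $\max(1,\beta\text{-}\mathsf{how}(H))$.*

*Proof.* Eliminate the selectors first. Then eliminate the clones vertex by vertex, following an optimal order for $H$. If $x$ is a selector, an $x$-connected family has one edge. If $x$ is a clone of $v$, the edges of $H$ underlying an $x$-connected family are $v$-connected. A cover of their border lifts to a cover of the border of the family, and Lemma 2.1 applies. ∎

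The next lemma extracts an order from any small circuit. Its proof counts indecomposable subfunctions, a method developed for these circuits by Calì and Razgon [CR25]. We use the following property [CCIS26, Lemma 4.9]. After assigning an initial segment of $<$, the remaining function is either false or the conjunction of the functions of some gates, on pairwise disjoint sets of unassigned variables.

**Lemma 6.3.** *Let $C$ be a circuit for $F_H$, ordered by $<$. Let $\mu(v)$ be the $(b+1)$-th clone of $v$ for $<$, and set $u\prec v$ if $\mu(v)<\mu(u)$. If $\prec$ has a witness of size $c+1$, then $C$ has at least $b^c$ gates.*

*Proof.* By dropping one vertex, we obtain a witness $(x,K,I)$ of size $c$ with $x\notin I$. Let $P$ be the set of variables smaller than $\mu(x)$. For $u\in I$, the first $b$ clones $u^1,\dots,u^b$ of $u$ lie in $P$. Let $U$ consist of the last $b$ clones of every vertex $v\preceq x$ that occurs in $K$. Then $U\cap P=\emptyset$.

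For $u\in I$, choose an edge $e_u\in K$ containing $u$, and a vertex $v_u\preceq x$ of $e_u$. For each $i\in[b]$, choose a set $D_{u,i}\subseteq U$ of three clones of $v_u$. Since $\binom b3\geqslant b^2\geqslant cb$, we can make all these sets distinct.

Set the selectors of the following clauses to $1$, and all other selectors to $0$:

- $C_{e,A}$, for $e\in K$ with $e\cap I=\emptyset$ and every pair $A\subseteq U\cap\tilde e$;
- $C_{e,A\cup\{u^i\}}$, for $e\in K$ with $e\cap I=\{u\}$, every such pair $A$ and every $i\in[b]$;
- $C_{e_u,D_{u,i}\cup\{u^i\}}$, for $u\in I$ and $i\in[b]$.

For $\alpha\in[b]^I$, set each $u^{\alpha(u)}$ to $1$ and all other clones outside $U$ to $0$. This leaves a function $F_\alpha$ on $U$, whose assignments we identify with subsets of $U$. A set $A$ falsifies $F_\alpha$ exactly when $|A\cap\tilde e|=2$ for some $e\in K$, or $A\cap\tilde e_u=D_{u,\alpha(u)}$ for some $u\in I$.

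The set $D_{u,i}$ meets each $\tilde e$ in zero or three elements. It therefore falsifies $F_\alpha$ if and only if $\alpha(u)=i$. Hence the $b^c$ functions $F_\alpha$ are distinct.

Next, consider a partition of $U$ into two non-empty parts. Since $K$ is $x$-connected, some $\tilde e$ with $e\in K$ contains variables $y,y'$ from different parts. Both $\{y\}$ and $\{y'\}$ satisfy $F_\alpha$, but $\{y,y'\}$ does not. Thus $F_\alpha$ is not a conjunction of two functions on the two parts.

Now apply the property recalled above to the values given to $P$. It follows that $F_\alpha$ is obtained from the function of a single gate by fixing the variables outside $P\cup U$. The values of these variables do not depend on $\alpha$. Distinct functions $F_\alpha$ therefore come from distinct gates. ∎

*Proof of Theorem 6.1.* Suppose that such an algorithm exists. By Lemma 6.2, there is a constant $c\geqslant3$ such that it runs on $F_H$ in fewer than $b^c$ steps whenever $\beta\text{-}\mathsf{how}(H)\leqslant3$.

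Given $\psi$, construct $H$ by Theorem 4.1 with $d=c+1$, and run the algorithm on $F_H$ for $b^c$ steps. Reject if it does not return an ordered circuit. Otherwise, find an order $<$ of that circuit by topological sorting, and derive $\prec$ as in Lemma 6.3. Accept if and only if $\prec$ has no witness of size $d$, which can be tested by Lemma 2.2.

If $\psi$ is satisfiable, the circuit computes $F_H$ with fewer than $b^c$ gates, so we accept by Lemma 6.3. Otherwise, every order has a witness of size $d$, and we reject. Hence $\mathsf P=\mathsf{NP}$. ∎

## 7. Conclusion and Future Work

We have shown that, unless $\mathsf P=\mathsf{NP}$, the order required by the algorithms of [CCIS26] cannot be found in polynomial time, even with an arbitrary loss depending on the optimal width. The same holds for the ordered circuits that these algorithms build. Our results concern orders and circuits only. They do not show that counting is hard for queries of bounded $\beta$-hyperorder width given without an order, since an algorithm could use another data structure.

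Two quantitative questions remain. First, exact recognition becomes hard at width $2$, whereas our unbounded gap starts at width $3$. We do not know whether an order of constant width can be found when the optimum is $2$. Second, our construction has size exponential in the gap, so it cannot give a gap beyond $\log n$. It would be interesting to know whether an order of polylogarithmic width can be found efficiently whenever the optimum is constant.
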